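# The Complexity of Optimal Allocation in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller with a time budget $B$ assigns tasks one at a time, and chooses a group and a deadline for each task. Cayci, Gupta and Eryilmaz introduced a group-fair version of this problem. They replaced the optimal causal policy by a stationary one, on the grounds that the former is PSPACE-hard even when all statistics are known. We prove a stronger statement that needs no complexity assumption. The problem is EXPTIME-complete already for one group, unit rewards, and a completion time with a constant number of possible values. It is equally hard to decide whether the rate-maximizing deadline is optimal for the first task. The hardness carries over to every $\alpha$-fair objective, and to the unbounded stochastic knapsack and renewal decision problems with a constant number of item types. For many groups, we prove that no deterministic multitape Turing machine finds an optimal decision in time $B^{1-\delta}$ times a polynomial in the input length, for any $\delta>0$. This matches the number of arithmetic operations in Bellman's recursion.

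## 1 Introduction

In contractual hiring, server allocation and randomized search, a task takes a random amount of time, and abandoning a slow task can pay off. Cayci, Gupta and Eryilmaz [1] model this by a controller who picks a group and a deadline for each task until a budget $B$ is spent. The objective is a concave function of the groups' reward rates. As $B\to\infty$, it is asymptotically optimal to draw groups from a fixed distribution and to give each group one fixed deadline. Their learning algorithm competes with this stationary policy.

The more natural benchmark is the optimal causal policy, which adapts to the time that remains. It is set aside in [1] as PSPACE-hard, and similar reasoning appears in [2, 3]. The underlying theorem, due to Papadimitriou and Tsitsiklis [4], concerns restless bandits, in which every arm has a state of its own. Here the tasks are i.i.d. and the only state is a clock. We know of no earlier reduction that bridges this difference. With one group, there is even reason to expect an easy problem: a fixed deadline minimizes the expected time to a completion [5], and it is found by comparing a few ratios.

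We determine the complexity of the optimal causal policy. Our contributions are as follows.

1. **One group is enough for intractability.** Maximizing the expected number of tasks completed within a budget is EXPTIME-complete, for a single explicitly given distribution with a constant number of values. Hence no deterministic polynomial-time algorithm exists. Optimal $\alpha$-fair allocation is at least as hard, for every $\alpha$ and every number of groups.

2. **Classical renewal problems.** The unbounded stochastic knapsack problem and the renewal decision problem of Derman, Lieberman and Ross [6] are EXPTIME-complete with a constant number of item types. Their deterministic versions are solvable in polynomial time under this restriction [7].

3. **An unconditional limit on dynamic programming.** With many groups, the dependence on the budget cannot be reduced to $B^{1-\delta}$. For deciding whether an affine upper bound on the reward is attained, we give a matching algorithm, so the exponent of $B$ is exactly one.

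**Related Work:** Jiang and Zhao [8] note that the renewal decision problem is NP-hard and give an approximation scheme for it. Li and Yuan [9] approximate the unbounded stochastic knapsack problem with a relaxed capacity. Dean, Goemans and Vondrák [10] prove PSPACE-hardness for knapsack variants with one copy of each item, where the set of unused items acts as memory. Lorenz [11] proves hardness of restart problems for succinctly described distributions.

The closest EXPTIME-completeness results are for countdown games [12], cost problems in Markov decision processes [13], and Markov decision processes with a binary horizon [14]. These use an arbitrary state graph. Robot games [15] and multidimensional subtraction games [16] have no state graph, but they have an adversary and freely designed moves. Our one-group problem has none of these features. Its actions are nested truncations of one distribution, and its value is monotone in the clock. The main new step is to make such truncations simulate arbitrary random moves. We also use sum-check protocols [17, 18, 19], counter machines [20] and Lipton's complementary counters [21].

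For subset sum, a $B^{1-\delta}$ lower bound is known under the Strong Exponential Time Hypothesis [22]. Unconditional polynomial lower bounds for games go back to Adachi, Iwata and Kasai [23]. Ours adapts the oblivious simulation of Pippenger and Fischer [24].

## 2 Offline Allocation Framework

We use the model of [1] with known statistics. There are $K$ groups and a finite set $\mathbb T$ of deadlines. For each group $k$, the pairs $(X_{k,n},\overline R_{k,n})$ of completion time and reward are i.i.d. over tasks $n$, and different groups are independent. Write $a\wedge b=\min\{a,b\}$.

A causal, possibly randomized, policy $\pi$ chooses $(G_n,T_n)\in[K]\times\mathbb T$ for task $n$. The task lasts $X_{G_n,n}\wedge T_n$ and pays $\overline R_{G_n,n}\mathbb I\{X_{G_n,n}\le T_n\}$. Tasks are started as long as the elapsed time is at most $B$. Let $\overline r_k^\pi(B)$ be the expected total reward of group $k$, divided by $B$. The objective is to maximize $\sum_kU_k(\overline r_k^\pi(B))$ for concave increasing utilities $U_k$.

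An instance $\mathcal I$ lists $B$, $\mathbb T$, and the finitely many outcomes of each group with their probabilities. Times are positive integers, other numbers are rational, and $|\mathcal I|$ is the length of the binary encoding.

For a decision $a=(k,t)$, let $D_a$ be its duration and $\theta_a$ its expected reward. The largest expected total reward with budget $b$ satisfies
$$V(b)=\max_a\{\theta_a+\mathbb E\,V(b-D_a)\}\quad(b\ge0),\qquad V(b)=0\quad(b<0).\tag{1}$$
A first decision is *$\epsilon$-optimal* if it attains the maximum in (1) at $b=B$ to within $\epsilon$. The recursion takes $B\cdot\mathrm{poly}(|\mathcal I|)$ arithmetic operations on numbers with $B\cdot\mathrm{poly}(|\mathcal I|)$ bits. Thus $V(B)$ and the optimal decisions are computable in exponential time.

We use the time hierarchy theorem [25] in the following form. For time-constructible $T$, some language is decidable by a deterministic multitape machine in time $O(T)$, and by no such machine in time $o(T/\log T)$.

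## 3 Intractability of the Optimal Deadline Policy

**Definition 1 (Simple Instance).** An instance is *$C$-simple* if $K=1$, every reward equals $1$, the completion time $X$ takes at most $C$ values, these values lie within a factor $C$ of each other, and $\mathbb T$ is the set of these values.

For such an instance, let $F(t)=\mathbb P(X\le t)$ and $\mu(t)=\mathbb E[X\wedge t]$. Let $t^*$ be the smallest maximizer of $F(t)/\mu(t)$ over $\mathbb T$. This is the deadline of the optimal stationary policy in [1].

**Theorem 1 (Optimal Deadlines).** *There is an absolute constant $C$ such that the following hold for $C$-simple instances.*

1. *Given a rational $\nu$, deciding whether $V(B)\ge\nu$ is EXPTIME-complete.*
2. *Deciding whether $t^*$ is an optimal first decision is EXPTIME-complete.*
3. *No deterministic algorithm computes $V(B)$ to within $\epsilon$, or finds an $\epsilon$-optimal first decision, in time $2^{o(\sqrt S)}$, where $S=|\mathcal I|+\log(1/\epsilon)$.*

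**Corollary 1 (Fair Allocation).** *Fix $K\ge1$ and a strictly increasing concave utility $U_1=\dots=U_K$, for example any $\alpha$-fair utility with equal weights. Finding a deadline that an optimal policy gives to the first task with positive probability is EXPTIME-hard. This holds even when all groups have the same $C$-simple statistics, and it also holds for max-min fairness.*

Both proofs are completed in Appendix C. We now describe the steps.

Fix a language $\mathcal L$ that is EXPTIME-complete, is decidable in time $2^{O(n)}$, and is not decidable in time $2^n$. For example, take the tagged union of a padded EXPTIME-complete language and a language given by the hierarchy theorem. Below, $x$ is a word of length $n\ge2$, and constants depend only on $\mathcal L$.

**Definition 2 (Vector Game).** A vector game consists of a start $v_0\in\mathbb Z^d\setminus\{0\}$ and $m$ *actions*, each a distribution on $\mathbb Z^d\setminus\{0\}$. In a *move*, the player chooses an action, and a fresh sample from it is added to the position. The player may stop at any time, and wins on reaching $0$.

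**Proposition 1.** *There are constants $d,m$ and a polynomial-time map from $x$ to an integer $H=2^{O(n^2)}$ and a vector game with the following properties. Every action has at most three outcomes. The start and all outcomes have entries in $[-H,H]$. Moreover:*

- *if $x\in\mathcal L$, some strategy surely wins within $N=dH$ moves;*
- *if $x\notin\mathcal L$, every strategy fails to win with probability at least $\zeta=1/(16H^2)$.*

The proof is in Appendix A. The game has no states, so it cannot forbid any action. Instead, each step is audited with a small probability, and a failed audit cannot be repaired without risk.

To pass to deadlines, it helps to measure wasted time. For a one-group instance with unit rewards and a number $\lambda>0$, define
$$c(t)=\mu(t)-\lambda F(t),\qquad W(b)=b+\lambda-\lambda V(b)\quad(b\ge0).$$

**Proposition 2 (Wasted Time).** *If $\mathbb T$ contains the support of $X$, then $W(0)=0$, and for $b\ge1$,*
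$$W(b)=\min_{t\in\mathbb T}\big\{c(t\wedge b)+\mathbb E\,W\big(b-(X\wedge t\wedge b)\big)\big\}.\tag{2}$$

Thus $W(b)$ is the least expected cost of running the clock down to zero, when a task with *effective deadline* $t\wedge b$ costs $c(t\wedge b)$.

For the game of Proposition 1, set
$$J=m+2,\quad M=\frac{32JN}{\zeta},\quad \kappa=\frac1{4M},\quad \Lambda=4MH,\quad u=\Lambda^d,$$
$$\lambda=2Ju,\quad \rho=\frac1{2J},\quad \beta=\frac\zeta8,\quad \gamma=\frac{\zeta}{128J(N+1)u}.$$
Define $\phi(v)=\sum_{i=1}^dv_i\Lambda^{i-1}\bmod u$, with values in $\{0,\dots,u-1\}$, and put $z=\phi(v_0)$.

**Proposition 3 (Simulation by Deadlines).** *In polynomial time one can construct a distribution with $O(1)$ values in $[u,8Ju]$ and a multiple $B_0\ge8Ju$ of $u$ with the following property. For every $\mathbb T$ containing the support, and every $b\ge B_0$ with $b\equiv z\pmod u$,*
$$x\in\mathcal L\ \Rightarrow\ W(b)\le\rho\beta/4,\qquad x\notin\mathcal L\ \Rightarrow\ W(b)\ge2\beta.$$

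Propositions 2 and 3 are proved in Appendix B. The key idea is to store the position of the game in the remaining time modulo $u$. Almost all the mass of $X$ lies on multiples of $u$, which leave the position unchanged. The outcomes of action $j$ are rare completion times between $(j-1)u$ and $ju$, and each such interval is far more likely than all the earlier ones together. Repeating the deadline $ju$ until the position changes therefore plays action $j$ almost exactly. A final position other than $0$ leaves time that cannot be used.

**Remark 1.** In Proposition 3, the optimal reward rate is $V(b)/b=1/\lambda+(1-W(b)/\lambda)/b$. The leading term is explicit, as the asymptotic theory of [1] predicts. The coefficient of $1/b$ encodes membership in $\mathcal L$ for arbitrarily large $b$. So the hardness does not disappear as the budget grows.

**Proposition 4 (The First Deadline).** *In polynomial time one can construct an $O(1)$-simple instance with $t^*=2u$, and a rational $\epsilon>0$, with the following property. The optimal first deadline is $2u$ if $x\in\mathcal L$ and $u$ otherwise. Every other first deadline loses at least $\epsilon$ in (1).*

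The proof, in Appendix C, makes the deadline $2u$ slightly more efficient than $u$, but lets it start the game with a tiny probability. The gain is worth the risk exactly when the game can be won.

The vector game also settles two problems without deadlines. In both, every item type is in unlimited supply and has a random size that is revealed on insertion. In the *unbounded stochastic knapsack problem*, items have deterministic values, and the first item to overflow the capacity $B$ earns nothing and ends the process. In the *renewal decision problem* [6], items have deterministic costs and are inserted until their total size is at least $B$.

**Corollary 2.** *For both problems, comparing the optimal expected value or cost with a given rational is EXPTIME-complete, even with a constant number of types and at most three sizes per type.*

The proof is in Appendix D.

## 4 Optimality of Dynamic Programming

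We now allow many groups and ask how the running time must grow with $B$. The objective is the total reward. Call $h(b)=(rb+\Theta)\mathbb I\{b\ge0\}$ an *affine bound* if
$$\theta_a+\mathbb E\,h(b-D_a)\le h(b)\qquad\text{for all }a\text{ and }0\le b\le B.\tag{3}$$
Induction in (1) then gives $V\le h$ on $[0,B]$.

**Theorem 2 (Dependence on the Budget).** *Let $\delta\in(0,1)$. No deterministic multitape Turing machine solves either of the following problems in time $B^{1-\delta}\,\mathrm{poly}(|\mathcal I|)$:*

1. *find an optimal first decision;*
2. *given an affine bound $h$ as part of the instance, decide whether $V(B)=h(B)$.*

*This holds even if deadlines never bind and every group has a deterministic reward and at most two completion times. The second problem is solvable on a multitape machine in time $B\cdot\mathrm{poly}(|\mathcal I|)$.*

*The same lower bound holds for computing the optimal value, or an optimal first item, in the unbounded stochastic knapsack problem.*

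The reduction must fit $T$ steps of computation into a budget of $T^{1+o(1)}$. We use an intermediate model.

**Definition 3 (Delay Circuit).** A delay circuit has finitely many nodes. Node $q$ carries a bit $q[\tau]$ at each integer time $\tau$, with $q[\tau]=0$ for $\tau<0$. A *pulse* node has $q[\tau]=\mathbb I\{\tau=0\}$. For $\tau\ge0$, every other node is the AND, OR or NOT of at most two terms $p[\tau-d]$. The delays $d\ge0$ are written in binary, and the dependencies with zero delay are acyclic. The circuit is *monotone* if it has no NOT node.

**Proposition 5.** *Fix a deterministic multitape machine. Given $x$ and $s\ge|x|$, one can construct in time $\mathrm{poly}(s)$ a monotone delay circuit, two nodes $\mathsf{yes},\mathsf{no}$, and a time $\tau^*=O(s^22^s)$, such that $\mathsf{no}[\tau^*]=1-\mathsf{yes}[\tau^*]$, and $\mathsf{yes}[\tau^*]=1$ exactly when the machine accepts $x$ within $2^s$ steps.*

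Proposition 5 is proved in Appendix E, and Theorem 2 in Appendix F. Each pair of a node and a time becomes a budget, and the affine bound is attained at that budget exactly when the bit is $1$. The choice of a group computes an OR, and its random completion time computes an AND. Nodes receive residues with pairwise distinct differences, which stops a group from being useful at the wrong node.

## 5 Conclusion

The optimal causal policy for time-budgeted allocation is intractable in the simplest version of the model. With many groups, no polynomial factor in $B$ can be saved over the operation count of Bellman's recursion. This gives an unconditional reason to use approximate benchmarks such as that of [1].

The results concern exact or very precise optimization by deterministic algorithms, so they are consistent with approximation schemes [8, 9]. The exponent in Theorem 2 is for multitape machines. The standard quadratic simulation gives exponent $1/2$ for logarithmic-cost random-access machines. We have not optimized the constant $C$. Its least value remains open, as does the question whether Theorem 2 holds for one group.

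## Broader Impact

These are worst-case results. They do not suggest that approximately fair allocation is impractical, and the hardness is present even without a fairness requirement.

## Appendix A. Proof of Proposition 1

A *counter game* is a finite program with finitely many nonnegative counters. Each line does one of the following:

- increments a counter and jumps;
- branches on whether a counter is zero, decrementing it if it is not;
- lets the player choose one of two next lines;
- chooses one of two next lines by a fair coin;
- accepts or rejects.

Initially the first counter holds the integer with binary expansion $1x$, and the others hold zero. By inserting dummy lines, we may assume that no line jumps to itself.

The next lemma is essentially due to Fortnow and Lund [18]. We include a proof, in the layer-by-layer form of [19], to fix the parameters.

**Lemma 1.** *There is a counter game, independent of $x$, and a polynomial-time computable $H=2^{O(n^2)}$ such that every play executes at most $H$ lines and keeps all counters at most $H$. If $x\in\mathcal L$, the player can make the program accept surely. Otherwise it accepts with probability at most $1/2$ under every strategy.*

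*Proof.* Take a one-tape machine for $\mathcal L$ and $s=O(n)$, $s\ge n$, such that the machine uses fewer than $2^s$ steps and cells. Let it halt on cell $0$ after erasing that cell, and then stay unchanged. Record its state in the scanned cell. On a cyclic tape of length $2^s$, the configurations satisfy
$$Y_{\tau+1}(j)=f\big(Y_\tau(j-1),Y_\tau(j),Y_\tau(j+1)\big)$$
for a fixed rule $f$. We have $x\in\mathcal L$ exactly when $Y_{2^s}(0)$ is the accepting symbol.

Embed the alphabet in a field $\mathbb F$ with $2^{2s+C_0}$ elements, for a large constant $C_0$. Interpolate $f$ by a polynomial of constant degree. Identify cells with $\{0,1\}^s$. Let $\widehat Y_\tau$, $\mathrm{eq}$ and $\mathrm{sc}$ be the multilinear extensions of $Y_\tau$, of equality, and of the successor relation modulo $2^s$. For $y\in\mathbb F^s$,
$$\widehat Y_{\tau+1}(y)=\sum_{i,j,k\in\{0,1\}^s}\mathrm{eq}(y,j)\,\mathrm{sc}(i,j)\,\mathrm{sc}(j,k)\,f\big(\widehat Y_\tau(i),\widehat Y_\tau(j),\widehat Y_\tau(k)\big),$$
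because both sides are multilinear in $y$ and agree on $\{0,1\}^s$.

A verifier starts from the claim that $\widehat Y_{2^s}(0)$ is the accepting symbol. It turns a claim about one value of $\widehat Y_{\tau+1}$ into a claim about one value of $\widehat Y_\tau$ in two steps.

1. It removes the $3s$ summation variables one at a time. For each, the player supplies a polynomial $\psi$ of constant degree, claimed to be the remaining sum as a function of that variable. The verifier checks $\psi(0)+\psi(1)$ against the current claim. It then sets the variable to a uniform $\xi\in\mathbb F$ and takes $\psi(\xi)$ as the new claimed value.
2. The claim now concerns the summand at three points $i,j,k\in\mathbb F^s$. Let $\Gamma$ be the curve of degree at most two that passes through them at three fixed parameters. The player supplies $\psi$ of degree at most $2s$, claimed to equal $\widehat Y_\tau\circ\Gamma$. The verifier checks the summand using $\psi$. It then draws a uniform $\xi$ and keeps only the claim $\widehat Y_\tau(\Gamma(\xi))=\psi(\xi)$.

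The claim about $\widehat Y_0$ is checked directly. The verifier accepts if no check fails.

A truthful player preserves true claims. If a claim is false and the next check passes, the supplied polynomial differs from the true one. The new claim is then false unless $\xi$ is a root of their difference. So a false initial claim is accepted with probability at most $O(s2^s)/|\mathbb F|\le1/2$.

The verifier stores $O(s)$ field elements, and it evaluates $\mathrm{eq}$, $\mathrm{sc}$ and $\widehat Y_0$ by direct summation. It uses space $O(s^2)$ and time $2^{O(s)}$. Messages and random elements are produced bit by bit. Finally, encode each half of each verifier tape as a counter [20]. The counter values and the cost of one simulated step are then $2^{O(s^2)}$. ∎

**The vector game.** Use one coordinate for each line $l$, two coordinates $i,\bar i$ for each counter, and one *audit* coordinate. Encode a configuration by a vector $y\ge0$ on the non-audit coordinates. It has a $1$ at the current line, $0$ at the other lines, the counter value at $i$, and $H$ minus that value at $\bar i$. The start is $v_0=(y_0,-1)$, where $y_0$ encodes the initial configuration.

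Each line gives *rules*. A rule has a *guard* $g$ and an increment $\Delta\neq0$, which is the change in the encoding when the rule is executed. Writing $e_j$ for unit vectors:

- An increment line gives one rule with guard $e_l$.
- A test line gives a positive rule with guard $e_l+e_i$, and a zero rule with guard $e_l+He_{\bar i}$.
- A choice line gives two rules with guard $e_l$.
- A coin line gives one rule with guard $e_l$ and random $\Delta$.
- An accepting line gives one rule with guard $e_l$, which needs no increment. A rejecting line gives none.

A rule is legal in configuration $y$ exactly when $y\ge g$.

Let $p=1/(2H)$. Each rule becomes an action. With probability $p$ it is *audited* and adds $(-g,1)$. Otherwise it adds $(\Delta,0)$. Accepting rules are always audited. For each non-audit coordinate there is also an *erasing* action, which subtracts $1$ from that coordinate. The size bounds in Proposition 1 are immediate.

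**The case $x\in\mathcal L$.** Follow the winning strategy of Lemma 1 until the first audit, which occurs within $H$ moves. The position is then $(y-g,0)$, with entries in $[0,H]$. At most $(d-1)H$ erasures lead to $0$.

**The case $x\notin\mathcal L$.** It suffices to consider a deterministic strategy. For each $i\ge1$, draw in advance a fair coin and an audit bit of mean $p$, to be used by the $i$-th rule played. All these variables are independent.

Consider the *shadow play*, which has the same coins but all audit bits set to zero. Let $\mathcal E$ be the event that its sequence of rules begins with a legal accepting run. The shadow play induces a strategy for the counter game, so $\mathbb P(\mathcal E)\le1/2$.

Fix coins outside $\mathcal E$. Let $\sigma-1<H$ be the length of the longest legal initial sequence of rules in the shadow play. With probability at least $(1-p)^Hp^2\ge p^2/2$, the first $\sigma-1$ audit bits are zero and the next two are one. In this event the actual play agrees with the shadow play until the $\sigma$-th rule is chosen, if it ever is. The position is then never $0$:

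- Before the $\sigma$-th rule, the audit coordinate is $-1$.
- The $\sigma$-th rule is illegal and audited. Since erasures only lower coordinates, some coordinate becomes negative. It stays negative until another rule is played.
- The next rule is also audited. From then on, the audit coordinate is positive.

The strategy therefore fails with probability at least $p^2/4=\zeta$. ∎

## Appendix B. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** The largest deadline gives $V(0)=1$, so $W(0)=0$. For $t\le b$, the term of (1) is $F(t)+\mathbb E\,V(b-(X\wedge t))$. For $t>b$, it is
$$F(t)+\mathbb E[V(b-X);X\le b]\ \le\ 1+\mathbb E[V(b-X);X\le b]\ =\ F(b)+\mathbb E\,V(b-(X\wedge b)).$$
If any deadline exceeds $b$, the largest one attains equality. Hence (1) remains valid with every $t$ replaced by $t\wedge b$. Substituting the definition of $W$ gives (2). ∎

**Proof of Proposition 3.** If $0<\|v\|_\infty<\Lambda$, then $\phi(v)\ne0$, as one sees from the first nonzero coordinate of $v$. Since $(M+1)H<\Lambda$, we obtain:

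$(*)$ A nonzero position reached within $M$ moves has a nonzero image under $\phi$.

In particular $z\ne0$. Likewise, the outcomes of any one action have distinct nonzero images.

**Step 1: the distribution.** Name the actions $P_3,\dots,P_J$. Put $w_0=w_1=w_2=0$ and $w_j=\gamma^{J+1-j}$ for $3\le j\le J$. Let $\delta_j=w_j-w_{j-1}\in[0,\gamma]$. The distribution of $X$ has three kinds of atoms.

- For each outcome $v$ of $P_j$, a *signal* atom at $(j-1)u+\phi(-v)$, of mass $\delta_jP_j(v)$.
- For $j=1,\dots,J$ in turn, an atom at $ju$ whose mass is chosen so that
$$c(ju)=\kappa w_j.\tag{4}$$
- An atom at $4\lambda=8Ju$ with all the remaining mass.

We check that this is well defined. The number $\mu(ju)=\sum_{t=0}^{ju-1}(1-F(t))$ depends only on the atoms below $ju$. Suppose the construction is valid up to $(j-1)u$. Then (4) gives $F((j-1)u)\le(j-1)u/\lambda=(j-1)/(2J)$. Since $\gamma\le1/(16J)$, we get $F\le1/2$ below $ju$. The mass required at $ju$ is therefore
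$$\frac{\mu(ju)-\mu((j-1)u)-\kappa\delta_j}{\lambda}-\delta_j\ \ge\ \frac1{4J}-2\gamma\ \ge\ \frac1{8J}.$$
Finally $F(Ju)\le Ju/\lambda=1/2$, so the last atom has mass at least $1/2$. Note that $X\ge u$ and $\mathbb P(X=u)=\rho$.

Call $u,2u,\dots,Ju$ *regular*, and call every other positive integer *irregular*. Then
$$c(t)\ge1/4\qquad\text{for every irregular }t.\tag{5}$$
Indeed, for $(j-1)u<t<ju$ with $j\le J$, we have $c(t)\ge c((j-1)u)+1/2-\lambda\gamma\ge1/4$. For $Ju<t<4\lambda$, we have $c(t)\ge c(Ju)+1/2$. For $t\ge4\lambda$, we have $c(t)\ge2\lambda-\lambda$. In particular, all costs are nonnegative.

Call a task with a regular effective deadline a *move* if it ends at a signal atom. A move with outcome $v$ adds $\phi(v)$ to the remaining time modulo $u$. Any other task with a regular effective deadline leaves this residue unchanged. Under the effective deadline $ju$, a move has probability $w_j$. By (4), the expected cost of regular tasks up to any stopping time is thus $\kappa$ times the expected number of moves among them.

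**Step 2: the case $x\notin\mathcal L$.** Fix a policy for (2), started at $b\equiv z$. Follow it until its first irregular effective deadline, or to the end if there is none.

The moves in this period form a play of the vector game under a randomized strategy. To see this, let a player of the game simulate each task privately, up to deciding whether it ends at a signal atom of some $P_i$. If it does, the player takes action $i$, and the outcome selects the atom. Throughout the period, the remaining time is congruent to $\phi$ of the position.

With probability at least $\zeta$, this play never reaches $0$. The remaining time does reach $0$. By $(*)$, on this event either at least $M$ moves occur, or an irregular deadline is used. Hence the expected cost is at least
$$\kappa M\,\mathbb P(\text{at least }M\text{ moves})+\tfrac14\,\mathbb P(\text{an irregular deadline})\ \ge\ \zeta/4=2\beta.$$

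**Step 3: the case $x\in\mathcal L$.** Put $n_0=\lceil N/(\gamma w_3)\rceil\ge8$ and $B_0=Jun_0$.

In a first phase, follow the winning strategy. To play action $j$, repeat the deadline $ju$ until a move occurs. End the phase when the game is won, when a move comes from an action other than the intended one, or after $n_0$ tasks. Since $b\ge B_0$, no deadline is truncated in this phase. In a second phase, always use the deadline $u$.

The first phase has at most $N$ moves, so its expected cost is at most $\kappa N$. Each move is unintended with conditional probability $w_{j-1}/w_j\le\gamma$. Each task is a move with probability at least $w_3$, so the phase has at most $N/w_3$ tasks in expectation. By Markov's inequality, it reaches $n_0$ tasks with probability at most $\gamma$. The game is therefore won except with probability $(N+1)\gamma$.

In the second phase, tasks last exactly $u$ and cost nothing, until some $b'<u$ remains. The remaining cost is $c(b')=b'$, which is zero if the game was won. Therefore
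$$W(b)\le\kappa N+(N+1)\gamma u=\frac{\zeta}{64J}=\frac{\rho\beta}4.\qquad∎$$

## Appendix C. Proofs of Proposition 4, Theorem 1 and Corollary 1

**Proof of Proposition 4.** Start from the distribution in Appendix B, and set
$$B=B_0+3u,\qquad \xi=\min\Big\{\frac{\rho\beta}{16},\frac{\kappa w_3}4\Big\},\qquad \eta=\frac{\xi}{2\lambda(B+1)^2}.$$
From the atom at $2u$, move mass $\eta$ to $2u-z$, and move mass $\eta(z-\beta)/\lambda\in[0,\eta]$ to $4\lambda$. The atom at $2u$ keeps positive mass. Let $\mathbb T$ be the new support, and use it for both distributions. Tildes denote quantities for the new distribution. Then
$$\tilde c(u)=0,\qquad \tilde c(2u)=-\eta z+\eta(z-\beta)=-\eta\beta.$$

The two distributions are within $2\eta$ in total variation. A budget $b\le B$ allows at most $B+1$ tasks, so a coupling gives $|\tilde V(b)-V(b)|\le2\eta(B+1)^2$. Hence
$$|\tilde W(b)-W(b)|\le\xi\quad(0\le b\le B),\qquad |\tilde c(t)-c(t)|\le10\lambda\eta\le\xi.\tag{6}$$
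For $t\notin\{u,2u\}$, (4) and (5) give $c(t)\ge\kappa w_3\ge4\xi$, so $\tilde c(t)\ge3\xi$. Thus $2u$ is the only deadline whose rate exceeds $1/\lambda$, and $t^*=2u$.

In the original instance, $W\ge0$ and $W(ku)=0$. So $\omega_k:=\tilde W(ku)$ satisfies $|\omega_k|\le\xi$ for $0\le ku\le B$. Now consider (2) for the new instance at a budget $ku\in[B_0,B]$.

- A deadline outside $\{u,2u\}$ gives at least $3\xi-\xi\ge\omega_k+\xi$. It is suboptimal by at least $\xi$.
- The deadline $u$ gives $\omega_{k-1}$.
- The deadline $2u$ gives
$$-\eta\beta+\rho\,\omega_{k-1}+\eta\,\tilde W((k-2)u+z)+(1-\rho-\eta)\,\omega_{k-2}.$$

Write the last expression as $\omega_{k-1}-A_k$, so that $A_k$ is the advantage of $2u$ over $u$. Then $\omega_k=\omega_{k-1}-A_k^+$. For $B_0<ku\le B$, rearranging gives
$$A_k=\eta f_k-(1-\rho)A_{k-1}^+,\qquad f_k=\beta+\omega_{k-2}-\tilde W((k-2)u+z).\tag{7}$$

Take $k=B/u$. If $x\notin\mathcal L$, Proposition 3 and (6) give $f_k\le-\beta+2\xi\le-\beta/2$. Hence $A_k\le-\eta\beta/2$.

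If $x\in\mathcal L$, they give $f_k\ge\beta-\rho\beta/4-2\xi$. Also $f_{k-1}\le\beta+2\xi$, so (7) gives $A_{k-1}^+\le\eta(\beta+2\xi)$. Therefore
$$A_k\ge\eta\big(\tfrac34\rho\beta-4\xi\big)\ge\eta\rho\beta/2.$$

In both cases, every other first deadline raises the cost by at least $\eta\rho\beta/2$. In units of reward, this proves the claim with $\epsilon=\eta\rho\beta/(2\lambda)$. ∎

**Proof of Theorem 1.** Membership in EXPTIME follows from (1). For part 1, apply Proposition 3 with $B=B_0+z$ and $\nu=1+(B-\beta)/\lambda$. Then $V(B)\ge\nu$ exactly when $W(B)\le\beta$, that is, when $x\in\mathcal L$. An approximation of $V(B)$ to within $\beta/(4\lambda)$ already decides this. Part 2 is Proposition 4.

For part 3, recall that $d$ and $J$ are constants. Every number in the two instances, and each required precision, comes from a constant number of arithmetic and rounding operations on integers of $O(\log H)$ bits. Hence $S=O(n^2)$. An algorithm with running time $2^{o(\sqrt S)}$, applied with precision $\beta/(4\lambda)$ or $\epsilon/2$ respectively, would decide $\mathcal L$ in time $2^{o(n)}$. This contradicts the choice of $\mathcal L$. ∎

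**Proof of Corollary 1.** Give all groups the statistics of Proposition 4. Every policy has expected total reward at most $V(B)$. By concavity, its utility is at most $K\,U_1(V(B)/(KB))$. This value is attained by choosing a uniformly random group and running the optimal one-group policy on it. Since $U_1$ is strictly increasing, every optimal policy has total reward $V(B)$. Its first deadline is therefore almost surely the one in Proposition 4. For max-min fairness, argue in the same way with $\min_k\overline r_k^\pi\le\frac1K\sum_k\overline r_k^\pi$. ∎

## Appendix D. Proof of Corollary 2

Both problems are in EXPTIME by dynamic programming. For hardness, let $B=3Nu+z$. There is an *idle* type whose size, value and cost all equal $u$. For each action $P_j$ there is a type of size $S_j=2u+\phi(-v)\in(2u,3u)$, where $v\sim P_j$. Its value is $\mathbb ES_j-\kappa$ and its cost is $\mathbb ES_j+\kappa$. Call the insertion of such an item a move. The moves form a play of the vector game, and the remaining capacity is congruent to $\phi$ of the position.

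If $x\in\mathcal L$, follow the winning strategy and then fill the capacity exactly with idle items. Every item fits. The expected value is at least $B-\kappa N\ge B-\beta$, and the expected cost is at most $B+\beta$.

Now let $x\notin\mathcal L$. In the renewal decision problem, Wald's identity shows that the expected cost is
$$B+\mathbb E[\text{overshoot}]+\kappa\,\mathbb E[\text{number of moves}].$$
By $(*)$, with probability at least $\zeta$ there are at least $M$ moves or the overshoot is at least $1$. So the expected cost is at least $B+\zeta/4=B+2\beta$.

In the knapsack problem, we may assume that the policy continues until the capacity is zero or an item overflows. Charge an insertion of size $S$ at remaining capacity $b\ge1$ the amount $\mathbb E[S\wedge b]$ minus the expected value it earns. The expected total charge is $B$ minus the expected total value.

An idle item that fits is charged $0$. An item that surely overflows is charged $b\ge1$. A move that surely fits is charged $\kappa$. For a move with $q=\mathbb P(S\le b)\in(0,1)$, we have $b>2u$, and the charge is
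$$\kappa q+(1-q)\Big(b-q\big(\mathbb E[S\mid S>b]-\mathbb E[S\mid S\le b]\big)\Big)\ \ge\ \kappa q+(1-q).$$
So the expected total charge is at least $\kappa\,\mathbb E[\text{moves that fit}]+\mathbb P(\text{overflow})$. By $(*)$, this is at least $\zeta/4$. The expected value is therefore at most $B-2\beta$. ∎

## Appendix E. Proof of Proposition 5

Let the machine have two-way infinite tapes and stay unchanged after halting.

**Step 1: a simulation with few distinct distances.** A *record* holds one symbol per tape and a *register*. The register holds a state and two vectors of head displacements, in $O(s)$ bits. A *block of level $k$* consists of $2^{k+1}+1$ consecutive records, indexed by $-2^k,\dots,2^k$, all with the same register. A *pass* appends one block to the sequence of records.

We define a procedure $\mathsf S_k$. Its input is the most recent block, which has level $k$ and shows the state and the tapes with every head at index $0$. The last block it appends shows the same cells after $2^k$ steps, together with the new state and the head displacements.

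The procedure $\mathsf S_0$ is a single pass that applies the transition function. The procedure $\mathsf S_{k+1}$ does the following.

1. Copy the middle of the current level-$(k+1)$ block into a level-$k$ block, and run $\mathsf S_k$. Paste its output into a copy of the level-$(k+1)$ block. Record the new state and the displacement vector $\Delta$.
2. Rotate each tape of this block cyclically so that its head is at index $0$. This takes $k+1$ passes. Pass $i=0,\dots,k$ rotates each tape by $0$ or $\pm2^i$, according to the sign and the $i$-th bit of its displacement.
3. Repeat item 1, keeping $\Delta$ and recording a second displacement vector $\Delta'$.
4. Undo the rotations in $k+1$ passes. In one more pass, set the displacement to $\Delta+\Delta'$.

Every entry of $\Delta$ has absolute value at most $2^k$. So the middle part used in item 3 contains no cell that has wrapped around, and correctness follows by induction.

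If $\mathsf S_k$ appends $L_k$ records, then $L_{k+1}=2L_k+O((k+1)2^k)$. Hence $L_s=O(s^22^s)$. We write the initial configuration as a level-$s$ block and run $\mathsf S_s$. Number the records from $0$, and let $\tau^*$ be the number of the last one.

The *type* of a pass is its level together with its place in the description above. There are $O(s^2)$ types, counting the initial pass. For a given type, the distance from the block being written to each block being read is the same in every call. The first record of a block computes the new register, and each later record copies it from its predecessor. Each record is therefore determined by $x$, its type, its index, and $O(1)$ earlier records at distances that depend only on the type. For example, a rotation needs five distances for its symbols: one for no shift, and two for each direction, with and without wrapping.

The type and index of record $\tau$ can be computed in time $\mathrm{poly}(s)$ by descending the recursion. Add a binary clock to each record, obtained by incrementing the previous clock. Record $\tau\le\tau^*$ is then one fixed function, computable in time $\mathrm{poly}(s)$, of the records $\tau-d$. Here $d$ ranges over a list of $O(s^2)$ positive delays, and records at negative times are zero. A Boolean circuit for this function is a delay circuit of size $\mathrm{poly}(s)$. Add a node $\mathsf{yes}$ that tests for the accepting state, and its negation $\mathsf{no}$.

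**Step 2: removing negations.** For each node $q$, add a node $\bar q$ that is to carry $1-q[\tau]$ for $\tau\ge0$. For the pulse $o$, use $\bar o[\tau]=o[\tau-1]\vee\bar o[\tau-1]$. For the other nodes, use De Morgan's laws together with
$$\neg\,p[\tau-d]=\bar p[\tau-d]\vee I_d[\tau]\quad(\tau\ge0),\qquad I_d[\tau]=\mathbb I\{0\le\tau<d\}.$$
The term $I_0$ is omitted. The others are monotone: $I_1=o$, and
$$I_d[\tau]=I_{2^i}[\tau]\vee I_{2^i}[\tau-(d-2^i)]\qquad\text{for }2^i<d\le2^{i+1}.$$
This adds $O(s)$ nodes per delay and keeps the zero-delay dependencies acyclic. ∎

## Appendix F. Proof of Theorem 2

**Step 1: a normal form.** Take the circuit of Proposition 5 and make two copies of each node. Write each term of an OR as the AND of its two copies. In an AND, take the first term from the first copy and the second term from the second copy. Every non-pulse node $q$ is now an OR of *clauses*
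$$q'[\tau-d']\ \text{AND}\ q''[\tau-d''],\qquad q'\ne q''.$$
Add a root with two zero-delay clauses, one for the copies of $\mathsf{yes}$ and one for the copies of $\mathsf{no}$. Exactly one of them holds at time $\tau^*$.

Number the nodes $1,\dots,Q$ so that zero-delay terms refer to smaller numbers and the root is last. For $0\le i\le Q$, let
$$\chi_i=i+(2Q+1)i^2,\qquad G=2\chi_Q+1.$$
The differences $\chi_i-\chi_j$ with $i\ne j$ are nonzero and pairwise distinct modulo $G$. Indeed, they lie in $[-\chi_Q,\chi_Q]$, so congruent differences are equal. A difference determines $i-j$ through its residue modulo $2Q+1$. It then determines $i^2-j^2$, and hence $i$ and $j$.

**Step 2: the instance.** Let $B=G\tau^*+\chi_Q$. There are three kinds of groups.

- For each clause of a node $q$, a *clause group*. Its completion time is uniform on
$$\ell'=Gd'+\chi_q-\chi_{q'}\quad\text{and}\quad \ell''=Gd''+\chi_q-\chi_{q''},$$
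and its reward is $(\ell'+\ell'')/2$. Both times are positive, by the numbering and the choice of $G$.
- For each pulse $q$, a *pulse group*. Its completion time is uniform on $\{\chi_q,B+1\}$, and its reward is $\chi_q+\Theta/2$.
- A *closing group*, with completion time $B+1$ and reward $\Theta$.

Here $\Theta=3\ell_{\max}$, where $\ell_{\max}$ is the largest completion time. The only deadline is $\ell_{\max}$.

Let $h(b)=(b+\Theta)\mathbb I\{b\ge0\}$. We verify (3) for $0\le b\le B$.

- For a clause group, the left side is $h(b)-\mathbb E[(b-X+\Theta)\mathbb I\{X>b\}]$. Equality holds exactly when $\ell',\ell''\le b$.
- For a pulse group, the left side is $\Theta+(b+\chi_q)/2$ if $b\ge\chi_q$, and is less than $\Theta$ otherwise. Equality holds exactly when $b=\chi_q$.
- For the closing group, the left side is $\Theta$. Equality holds exactly when $b=0$.

Call $b\in[0,B]$ *tight* if $V(b)=h(b)$. By (1) and the three cases above, $b$ is tight exactly when $b=0$, or $b=\chi_q$ for a pulse $q$, or some clause group makes both $b-\ell'$ and $b-\ell''$ tight.

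**Step 3: the tight budgets.** We claim that the tight budgets are $0$ and the numbers $G\tau+\chi_q\le B$ with $q[\tau]=1$. The proof is by induction on $b$.

If $q[\tau]=1$, then either $q$ is a pulse and $\tau=0$, or a clause of $q$ holds. In the second case, its group leads from $G\tau+\chi_q$ to $G(\tau-d')+\chi_{q'}$ and $G(\tau-d'')+\chi_{q''}$. Both are tight by induction.

Conversely, suppose that the group of a clause of $q$ makes $b-\ell'$ and $b-\ell''$ tight. By induction, these are congruent modulo $G$ to some $\chi_i$ and $\chi_j$ with $0\le i,j\le Q$. Then
$$\chi_i-\chi_j\equiv\ell''-\ell'\equiv\chi_{q'}-\chi_{q''}\pmod G,$$
which forces $i=q'$ and $j=q''$. Hence $b=G\tau+\chi_q$ for some $\tau\ge0$, and by induction the clause holds at time $\tau$. This proves the claim.

It follows that $B$ is tight, and that its only optimal first decision is the root clause that holds. This decision reveals whether the machine accepts. So does the tightness of $G\tau^*+\chi_q$, where $q$ is a copy of $\mathsf{yes}$.

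**Step 4: the lower bound.** By the hierarchy theorem, some language is decidable in time $O(2^n)$ but not in time $O(2^n/n^2)$. Apply the construction to it with $s=n+O(1)$. This takes time $\mathrm{poly}(n)$ and gives
$$|\mathcal I|=\mathrm{poly}(n),\qquad B=O(Q^3\tau^*)=2^n\,\mathrm{poly}(n).$$
An algorithm for either problem with running time $B^{1-\delta}\mathrm{poly}(|\mathcal I|)$ would decide the language in time $2^{(1-\delta)n}\mathrm{poly}(n)$. This is a contradiction.

**Step 5: the knapsack version.** Drop the closing group. Give each pulse item the value $2\chi_q$. For each clause item, give the smaller size probability $p=1/(2\ell_{\max})$, and let the value be the mean size. Compare with $h(b)=b$, which is attained at $b=0$.

Let $b\ge1$. A clause item gives equality in the analogue of (3) when both sizes fit. Otherwise it gives at most $p(\ell_{\max}+b-1)<b$. A pulse item gives $(b+\chi_q)/2$ if $b\ge\chi_q$, and $0$ otherwise. So the tight budgets obey the same recursion as in Step 2, and Steps 3 and 4 apply unchanged.

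**Step 6: the matching algorithm.** For any affine bound, $b$ is tight exactly when some decision gives equality in (3) and all its nonnegative successors $b-\ell$ are tight. This is a Boolean recursion with at most $|\mathcal I|$ distinct durations $\ell$.

To evaluate it on a multitape machine, store with each $b$ one bit for each $\ell$, which will record whether $b-\ell$ is tight. Process an interval of budgets recursively, assuming that the bits referring to points on its left are already filled in. A single budget takes $\mathrm{poly}(|\mathcal I|)$ time. For a longer interval, first process the left half. Then, for each $\ell$, copy the relevant answers into the right half by a linear sweep with an auxiliary tape. Finally, process the right half.

The recursion has $O(\log B)$ levels, and each costs $B\cdot\mathrm{poly}(|\mathcal I|)$. Since $\log B\le|\mathcal I|$, the total time is $B\cdot\mathrm{poly}(|\mathcal I|)$. ∎
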